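# Which Regret Guarantees Can a Super-Learner of a Dynamic Treatment Rule Inherit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a library of estimators of the optimal rule in a sequentially randomized trial. The outcome is bounded, and the treatment and censoring mechanism is known and satisfies strong positivity. Without further conditions, oracle inequalities for the mean outcome carry a remainder of order $n^{-1/2}$, which can far exceed the regret of a good candidate. We ask which statements about expected regret can be inherited, in the sense that one estimator satisfies the statement at every fixed distribution where some candidate does.

Among guarantees that imply regret $o(n^{-1/2})$ and satisfy three regularity conditions, those that can always be inherited are exactly the countable unions of closed sets of regret curves. For each $\gamma\ge 1/2$, regret $O(n^{-\gamma})$ can be inherited from any countable library, with no margin condition. Yet there is a library of two candidates from which no estimator inherits regret $o(n^{-\gamma})$.

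We also give a selector for finite libraries that needs no target rate. Whenever one candidate has the best rate, the selector attains that rate at the training sample size, up to a remainder smaller than every power of $n$. The proviso cannot be removed. The sample size from which these positive results apply depends on the distribution.

## 1 Introduction

Luedtke and van der Laan (2014) proposed to estimate an optimal dynamic treatment by using cross-validation to combine a library of candidate estimators. An attraction of their method is that a rival can be matched asymptotically, in loss-based dissimilarity and up to a remainder, by adding it to the library. One of their criteria is the mean outcome under the fitted rule, and its dissimilarity is the regret. They observed that this criterion is the closest to the scientific goal, but that its oracle inequality seems to need stronger conditions.

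The remainder matters more for regret than for squared error. Plug-in rules can have regret of order $1/n$ or smaller (Audibert and Tsybakov, 2007; Luedtke and Chambaz, 2017), while a validation sample generally resolves differences in mean outcome only to order $n^{-1/2}$. Suppose that some candidate has regret $O(1/n)$ at the true distribution. Can a super-learner, which is not told which candidate, have regret $O(1/n)$ too? What if the candidate has regret $o(1/n)$? We show that the first answer is yes and the second is no, and we identify the property that separates the two cases.

Oracle inequalities for cross-validation with general losses are given by van der Laan and Dudoit (2003). Lan and Syrgkanis (2023) sharpen them for the squared error of a conditional treatment effect. For the analogue of regret in classification, Lecué (2007) found the minimax remainder. With a fixed number of candidates it is at least of order $n^{-(1+\alpha)/(2+\alpha)}$ under a margin condition with exponent $\alpha$. His least favorable distributions change with $n$, so they do not settle our question. At a fixed distribution, Luedtke and Chambaz (2017) obtain within-class regret $o_P(n^{-1/2})$ over Donsker classes. Bousquet et al. (2021) and Hanneke and Moran (2026) classify fixed-distribution rates for competing with a class of classifiers. Our benchmark is instead a library of learning algorithms.

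Several of our tools have precedents.

- Comparing procedures at small training sizes goes back to Shao (1993). The closest result to Theorem 1(a) is that of Yang (2006). He showed that cross-validation picks the better of two classifiers with probability tending to one if the split is suited to their unknown rates. Our tuning does not depend on the rates, and we control expected regret.
- Bousquet et al. (2021) fit a learner on many small batches to estimate its behavior.
- Keeping the first unrefuted hypothesis in a list is Gold's (1967) identification by enumeration.
- Countable unions of closed sets appear in the criterion of Dembo and Peres (1994) for eventually correct hypothesis tests.
- Lower bounds at a fixed distribution, built from infinitely many scales, appear in Antos and Lugosi (1998).

Section 2 formulates the problem. Section 3 gives super-learners that need no target rate. Section 4 characterizes the guarantees that can be inherited and examines margin conditions. Section 5 closes with a discussion. The theorems are proved in the Appendix.

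## 2 Formulation of the estimation problem

### 2.1 Data, candidates and regret curves

We observe $n$ independent copies of $O=(L(0),A(0),L(1),A(1),Y)\sim P$, where $Y\in[0,1]$ and each $A(t)$ records treatment and censoring. A rule $d$ assigns treatments using summaries $V$ of the past. The mechanism $g$ is known, and $P$ is otherwise unrestricted. We assume strong positivity, so that for a known $G$,
$$S_d(O)=\frac{I(O\text{ follows }d\text{ and is uncensored})}{g_{A(0)}(O)\,g_{A(1)}(O)}\,Y\in[0,G].$$
The mean outcome under $d$ is $\Psi(d)=E_PS_d(O)$. Let $\Psi_0=\sup_d\Psi(d)$, and define the regret $R(d)=\Psi_0-\Psi(d)\in[0,1]$.

A single time point trial is a special case. There $R(d)=E_P[|\bar Q(V)|\,I(d(V)\ne d_0(V))]$, where $\bar Q(V)=E_P[Y_1-Y_0\mid V]$ is the blip function and $d_0=I(\bar Q>0)$.

An *estimator* maps samples of every size to rules, measurably in the sample and the covariates jointly. Its *regret curve* at $P$ is the sequence $r\in[0,1]^{\mathbb N}$ in which $r(n)$ is the expected regret at sample size $n$. A *library* is a finite or countable list of estimators, called candidates. We write $r_j$ for the curve of candidate $j$ and $\psi_j(m)=\Psi_0-r_j(m)$. For a finite library, let $r_*(m)=\min_j r_j(m)$.

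Fix $p\in(0,1)$, and split the data into a training sample of size $n_1=\lfloor(1-p)n\rfloor$ and a validation sample of size $n_2=n-n_1$. Let $d_j$ be candidate $j$ fitted on the training sample, and let $\hat\Psi_j$ be the validation mean of $S_{d_j}$. The *cross-validation selector* returns the $d_j$ with the largest $\hat\Psi_j$. For a finite library, Hoeffding's inequality gives
$$r_{\rm cv}(n)\le r_*(n_1)+O(n^{-1/2}).\tag{1}$$

All of our counterexamples use the following *simple trial*. There is one time point and no censoring, $A$ is a fair coin independent of $V$, and $Y$ is binary with mean $1/2+(A-1/2)\bar Q(V)$. An observation is then equivalent to $(V,Z)$ together with an independent coin, where $Z=(2A-1)(2Y-1)\in\{-1,1\}$ has conditional mean $\bar Q(V)$.

**Example 1.** In the simple trial let $V$ be uniform on $[-1,1]$ and $\bar Q(v)=v/2$. At sample size $m$, let the two candidates treat when $v>m^{-1/2}$ and when $v>m^{-1/3}$. Then $r_1(m)=m^{-1}/8$ and $r_2(m)=m^{-2/3}/8$. The mean and the standard deviation of $n_2(\hat\Psi_1-\hat\Psi_2)$ are both of order $n^{1/3}$. By the central limit theorem, candidate 2 is selected with probability bounded away from zero. Hence $r_{\rm cv}(n)\asymp n^{-2/3}$, although candidate 1 is better at every $m\ge2$.

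### 2.2 Guarantees

For a curve $r$ and $k\ge0$, let $\bar r_k=\max\{r(m):2^k\le m<2^{k+1}\}$. A *guarantee* is a set $\mathcal G\subset[0,1]^{\mathbb N}$ of curves tending to zero that satisfies three conditions, in which $s$ denotes any element of $[0,1]^{\mathbb N}$.

- **G1.** If $r,r'\in\mathcal G$ and $s(n)=O(r(n)+r'(n))$, then $s\in\mathcal G$.
- **G2.** If $r\in\mathcal G$, $\theta>0$ and $s(n)=O\big(\sum_k\bar r_k\,e^{-\theta n/2^k}\big)$, then $s\in\mathcal G$.
- **G3.** $\mathcal G$ contains a curve of the form $e^{-o(n)}$.

Condition G2 says that the guarantee is insensitive to smoothing over constant multiples of the sample size. In particular, if $r\in\mathcal G$, then $\mathcal G$ also contains the curve $n\mapsto r(n_1)$ and the step curve $n\mapsto\bar r_{\lfloor\log_2n\rfloor}$.

The sets $O(n^{-\gamma})$ and $o(n^{-\gamma})$ are guarantees for every $\gamma>0$. To check G2, write $\bar r_k=a_k2^{-\gamma k}$. Then $n^\gamma$ times the sum in G2 equals $\sum_ka_k(n/2^k)^\gamma e^{-\theta n/2^k}$, and these weights decay at least geometrically in $|k-\log_2n|$. The same calculation allows powers of $\log n$. Taking intersections shows that "at most $n^{-\gamma+o(1)}$" and "smaller than every power of $n$" are also guarantees.

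We say that an estimator **inherits** $\mathcal G$ from a library if its curve belongs to $\mathcal G$ at every $P$ at which the curve of at least one candidate does. The estimator may depend on the library and on $\mathcal G$ in any way, and it need not return a combination of the candidate rules.

## 3 Super-learning without a target rate

### 3.1 Nomination and validation

We let cross-validation overrule a choice only when the evidence is clear. The choice itself is made using smaller training sizes, where differences between candidates can be measured.

Consider $J$ candidates, and choose sequences $\eta_n\to0$ and $m_n\to\infty$ with $m_n<n_2$. For each $m\le m_n$, cut the validation sample into $\lfloor n_2/(m+1)\rfloor$ disjoint blocks of size $m+1$. In each block, fit candidate $j$ on the first $m$ observations and evaluate $S_d$ on the last. The average $\hat\psi_j(m)$ over blocks is unbiased for $\psi_j(m)$.

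Let $\mathcal E_n$ be the event that $|\hat\psi_j(m)-\psi_j(m)|\le\eta_n$ and $|\hat\Psi_j-\Psi(d_j)|\le\eta_n$ for all $j\le J$ and $m\le m_n$. By Hoeffding's inequality,
$$\Pr(\mathcal E_n^c)\le\delta_n:=2J(m_n+1)\exp\big\{-2\lfloor n_2/(m_n+1)\rfloor\eta_n^2/G^2\big\}.$$

Given a *nominee* $\nu\in\{1,\dots,J\}$, our super-learner returns $d_{\rm SL}=d_\nu$ unless $\max_j\hat\Psi_j>\hat\Psi_\nu+2\eta_n$. In that case it returns the cross-validation selection. On $\mathcal E_n$ the nominee is only ever replaced by a better rule, and
$$R(d_{\rm SL})\le\min\Big\{R(d_\nu),\ \min_jR(d_j)+4\eta_n\Big\}.\tag{2}$$
Whatever the nominee, we therefore retain a finite sample oracle inequality at every $P$:
$$r_{\rm SL}(n)\le r_*(n_1)+4\eta_n+\delta_n.\tag{3}$$

Two choices of tuning are useful.

- With $m_n=\lceil\log n\rceil$ and $\eta_n=n^{-1/2}\log^2n$, inequality (3) matches (1) up to logarithms, and $\delta_n$ is smaller than every power of $n$.
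- Given any $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$, the choice $m_n=\lceil\epsilon_n^{-1/4}\rceil$ and $\eta_n=\epsilon_n^{1/4}$ gives $\delta_n=O(e^{-n\epsilon_n})$. This remains true if $J$ grows with $J\le m_n$.

### 3.2 Two nominees

*Nominee I.* Say that $j$ beats $k$ if there is an $m\le m_n$ with $|\hat\psi_j(m)-\hat\psi_k(m)|>2\eta_n$, and $\hat\psi_j(m)>\hat\psi_k(m)$ at the largest such $m$. Nominate the first candidate with the most wins.

*Nominee II.* Let $\hat r_j(m)=\max_k\hat\Psi_k-\hat\psi_j(m)$ and $\hat r_*(m)=\min_j\hat r_j(m)$. Order the pairs $(K,j)$, $K\in\mathbb N$, lexicographically. Reject $(K,j)$ if
$$\hat r_j(m)-K\hat r_*(m)>3(K+1)\eta_n^{1/2}\quad\text{for some } m \text{ with }K\le m\le m_n.$$
Nominate the candidate in the first pair that is not rejected. Such a pair exists, since no pair with $K>m_n$ is rejected.

Call candidate $j$ *rate-best* at $P$ if $r_j(m)=O(r_*(m))$.

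**Theorem 1.** *Fix a finite library and any distribution $P$.*

*(a) Suppose that $H$ is a nonempty set of candidates such that $r_j(m)<r_k(m)$ for all $j\in H$, all $k\notin H$ and all large $m$. With Nominee I, for all large $n$,*
$$r_{\rm SL}(n)\le\max_{j\in H}r_j(n_1)+\delta_n.$$

*(b) Suppose that some candidate is rate-best. With Nominee II, there is a rate-best candidate $j$ such that, for all large $n$,*
$$r_{\rm SL}(n)\le(1+4\eta_n^{1/2})\,r_j(n_1)+\delta_n.$$

Suppose that the curves are positive and that each ratio $r_j/r_*$ has a limit in $[1,\infty]$. Then part (a) applies to the set of candidates with limit one, and gives $r_{\rm SL}(n)\le(1+o(1))r_*(n_1)+\delta_n$. In Example 1 the regret falls from order $n^{-2/3}$ to order $1/n$.

Part (b) allows the curves to cross infinitely often. Its difficulty is that ratios of regrets involve $\Psi_0$, which cannot be estimated at any universal rate (compare Antos, Devroye and Györfi, 1999). The proof distinguishes two cases. Either some fitted rule is nearly optimal and reveals $\Psi_0$, or every fitted rule has regret large enough that ordinary validation suffices.

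## 4 Which guarantees can be inherited

### 4.1 The characterization

Give $[0,1]^{\mathbb N}$ the topology of coordinatewise convergence. A set is $F_\sigma$ if it is a countable union of closed sets. By (1), the cross-validation selector inherits, from any finite library, every guarantee that contains the curve $n^{-1/2}$. The next theorem settles what happens for faster guarantees.

**Theorem 2.**

*(a) Every $F_\sigma$ guarantee can be inherited from every countable library.*

*(b) There is a library of two candidates, in the simple trial with a real covariate, with the following property. If a guarantee $\mathcal G\subset o(n^{-1/2})$ is inherited from this library by some estimator, then $\mathcal G$ is $F_\sigma$.*

For $\gamma\ge1/2$ in the first three rows, and $\gamma>1/2$ in the fourth, we obtain Table 1.

| Guarantee on expected regret | Can it always be inherited? |
|---|---|
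| $O(n^{-\gamma})$ | Yes |
| $O(n^{-\gamma}\log^cn)$ for some $c$ | Yes |
| $o(n^{-\gamma})$ | No |
| At most $n^{-\gamma+o(1)}$ | No |
| Smaller than every power of $n$ | No |

*Table 1: Consequences of Theorem 2.*

The first row is the union over $K\in\mathbb N$ of the closed sets $\{r:r(n)\le Kn^{-\gamma}\text{ for all }n\}$, and the second row is similar.

For the other rows, given $B\subset\mathbb N$, let $b(n)=1+|B\cap[1,n]|$. The curves $n^{-\gamma}/b(n)$, $n^{-\gamma+\gamma/b(n)}$ and $n^{-b(n)}$ depend continuously on $B\in\{0,1\}^{\mathbb N}$. Each belongs to the corresponding guarantee exactly when $B$ is infinite. The family of infinite sets has a countable dense complement, so by Baire's theorem it is not $F_\sigma$. Hence none of these three guarantees is $F_\sigma$.

The estimator in Theorem 2(a) depends on the target guarantee. The next result shows that this dependence is unavoidable.

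**Theorem 3.** *For the library in Theorem 2(b), every estimator and every $\gamma>1/2$, at least one of the following holds.*

*(i) At some $P$, candidate 2 has exponentially small regret and is eventually strictly better than candidate 1, but the regret of the estimator is not $o(n^{-\gamma})$.*

*(ii) At some $P$, candidate 1 has regret $O(n^{-\gamma})$, but the regret of the estimator is at least $n^{-1/2}/80$ for infinitely many $n$.*

Thus, for $1/2<\gamma<\gamma'$, no estimator inherits both $O(n^{-\gamma})$ and $O(n^{-\gamma'})$ from this library, although each can be inherited separately.

With either tuning in Section 3.1, the super-learners of Theorem 1 avoid (i), so they must fall under (ii). The hypotheses of Theorem 1 therefore cannot be dropped, and no other estimator can satisfy its rate conclusion unconditionally.

### 4.2 Margin conditions

In the single time point case, call $P$ *non-exceptional* if $P(\bar Q(V)=0)=0$ (see Robins, 2004). Say that $P$ has *margin exponent* $\alpha>0$ if $P(|\bar Q(V)|\le t)=O(t^\alpha)$ as $t\downarrow0$. Inheritance *over* a class of distributions is defined by restricting $P$ to that class.

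**Theorem 4.** *Consider a single time point.*

*(a) From any finite library, the cross-validation selector inherits $o(n^{-1/2})$ over the non-exceptional distributions. It inherits $o(n^{-\gamma})$ over the distributions with margin exponent $\alpha$ if $0<\gamma<(1+\alpha)/(2+\alpha)$.*

*(b) If $(1+\alpha)/(2+\alpha)<\gamma\le1$, there is a library of two candidates from which no estimator inherits $o(n^{-\gamma})$ over the distributions with margin exponent $\alpha$.*

Part (a) follows from the usual hold-out argument (Boucheron, Bousquet and Lugosi, 2005). We include it to show that the threshold in part (b) is exact.

The guarantee $o(n^{-1/2})$ has special interest, because its in-probability version is used for inference on the optimal mean outcome (van der Laan and Luedtke, 2015). By Theorems 2 and 4, it can be inherited from every finite library when exceptional distributions are excluded, but not when they are allowed.

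## 5 Discussion

We asked to what extent adding a competitor to a library can secure its performance in mean outcome. Any one big-O polynomial rate can be secured at all distributions, even for countably many competitors. For a finite library, the best rate can be secured without naming it, provided that one candidate has that rate. Little-o guarantees at or beyond $n^{-1/2}$ cannot in general be secured.

A big-O statement has one unknown constant. Each wrong value of that constant is refuted by finitely many points of the regret curve, and those points can eventually be estimated very accurately. A little-o statement has no such structure. In our counterexample one candidate keeps regret of order $cn^{-\gamma}$ until the estimator is forced to abandon it. The other candidate then makes an error that is too small to detect. Repeating this with $c\downarrow0$ makes the first candidate's regret $o(n^{-\gamma})$, while the estimator errs infinitely often.

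The results have limits. The sample size from which Theorem 1 and Theorem 2(a) apply depends on $P$, as the minimax lower bounds require, and it may be very large. Inequality (3) is our only uniform guarantee for the proposed super-learners, and we have not studied them by simulation. We assumed that $g$ is known. Finally, the characterization omits exponential rates, which violate G3, and guarantees that neither contain $n^{-1/2}$ nor lie within $o(n^{-1/2})$.

## Appendix

### A Proofs of the positive results

**Proof of Theorem 1.** (a) Choose $m_0$ such that the strict inequalities hold for all $m\ge m_0$. For large $n$ we have $m_n\ge m_0$, and $4\eta_n<r_k(m_0)-r_j(m_0)$ for all $j\in H$ and $k\notin H$.

On $\mathcal E_n$, the estimated difference between such $j$ and $k$ at $m_0$ then exceeds $2\eta_n$. Moreover, every estimated difference exceeding $2\eta_n$ in absolute value has the correct sign. So $j$ beats $k$. Members of $H$ have at least $J-|H|$ wins and other candidates have fewer, which gives $\nu\in H$.

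The nominee depends only on the validation sample, so it is independent of the rules $d_j$. By (2),
$$r_{\rm SL}(n)\le E[R(d_\nu)I(\nu\in H)]+\delta_n=\sum_{j\in H}\Pr(\nu=j)\,r_j(n_1)+\delta_n.$$

(b) Call $(K,j)$ true if $r_j(m)\le Kr_*(m)$ for all $m\ge K$. A true pair exists by assumption. Let $(K^\circ,j^\circ)$ be the first, so that $j^\circ$ is rate-best. Take $n$ large enough that $\eta_n\le1$, and work on $\mathcal E_n$.

Suppose first that $\min_jR(d_j)\le\eta_n^{1/2}$. Then $|\max_k\hat\Psi_k-\Psi_0|\le\eta_n^{1/2}+\eta_n$, so $|\hat r_j(m)-r_j(m)|\le3\eta_n^{1/2}$ for all $j$ and $m\le m_n$. The statistic $\hat r_j(m)-K\hat r_*(m)$ is therefore within $3(K+1)\eta_n^{1/2}$ of $r_j(m)-Kr_*(m)$, and no true pair is rejected.

Each of the finitely many pairs before $(K^\circ,j^\circ)$ has a fixed $m\ge K$ with $r_j(m)-Kr_*(m)>0$. Each is therefore rejected once $n$ exceeds a nonrandom threshold. Thus $\nu=j^\circ$, and (2) gives $R(d_{\rm SL})\le R(d_{j^\circ})$.

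Suppose instead that $\min_jR(d_j)>\eta_n^{1/2}$. Then (2) gives
$$R(d_{\rm SL})\le(1+4\eta_n^{1/2})\min_jR(d_j)\le(1+4\eta_n^{1/2})R(d_{j^\circ}).$$
Taking expectations completes the proof. ∎

**Proof of Theorem 2(a).** Write $\mathcal G=\bigcup_iC_i$ with each $C_i$ closed. Replace $C_i$ by the set of curves that lie coordinatewise below some member of $C_i$. This set is closed by compactness, and it lies in $\mathcal G$ by G1.

At sample size $n$, use only the candidates with $j\le m_n$. By G3 and the second tuning in Section 3.1, we can arrange that $\delta_n$ is of the order of a curve in $\mathcal G$. Let $\tilde\psi=\max_{j,m\le m_n}\hat\psi_j(m)$, and define
$$\ell_j(m)=\big(\tilde\psi-\hat\psi_j(m)-2\eta_n\big)_+\ \text{ for }m\le m_n,\qquad \ell_j(m)=0\ \text{ for }m>m_n.$$
Fix an enumeration of all pairs $(j,i)$. Nominate the candidate in the first pair with $j\le m_n$ and $\ell_j\in C_i$, or candidate 1 if there is no such pair.

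Suppose that some candidate's curve belongs to $\mathcal G$ at $P$, and let $(j^\circ,i^\circ)$ be the first pair with $r_j\in C_i$. On $\mathcal E_n$ we have $\ell_j\le r_j$, so $\ell_{j^\circ}\in C_{i^\circ}$.

Since $r_{j^\circ}(m)\to0$, we have $\sup_{j,m}\psi_j(m)=\Psi_0$. It follows that, for fixed $j$ and $m$, $\ell_j(m)\to r_j(m)$ uniformly on $\mathcal E_n$. For each of the finitely many earlier pairs, $r_j$ lies in the open complement of $C_i$. Hence so does $\ell_j$ on $\mathcal E_n$, for all large $n$.

Thus $\nu=j^\circ$ on $\mathcal E_n$ for all large $n$, and (2) gives $r_{\rm SL}(n)\le r_{j^\circ}(n_1)+\delta_n$. By G1 and G2, $r_{\rm SL}\in\mathcal G$. ∎

### B Proofs of the impossibility results

#### B.1 The distributions and the library

For $k\ge0$ put
$$p_k=2^{-k/2}/10,\qquad t_k=p_k/2,\qquad\kappa_k=2^{-k}/100,\qquad N_k=8^k.$$
Let $X=\prod_k[0,t_k]$, with the product topology. Let $T=(T_k)_{k\ge0}$, where $T_k$ is a list of $N_k$ points of $[0,1]$. For $x\in X$ and $F\subset\{0,1,\dots\}$, define a distribution $P_{x,F,T}$ in the simple trial as the following mixture.

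- With probability $p_k$, $V$ is a uniformly chosen entry of $T_k$. The mean of $Z$ is $x_k/p_k$ if $k\notin F$, and $-t_k/p_k$ if $k\in F$.
- With probability $\kappa_k$, $V$ is the *$k$th key*, namely the triple $(k,T_k,I(k\in F))$. The mean of $Z$ is zero.
- With the remaining probability, which exceeds $1/2$, $V$ is uniform on $[0,1]$. The mean of $Z$ is zero.

Thus treatment is harmful in the subgroups indexed by $F$ and weakly beneficial in the others. A rare covariate value identifies subgroup $k$ and the direction of its effect. The covariate space is a standard Borel space, so it can be coded by one real variable.

We write $\Pr_T$ for the law under which all entries of all lists are independent and uniform on $[0,1]$. They are then almost surely distinct, and we only ever fix values of $T$ with distinct entries.

Candidate 1 treats exactly the points listed in an observed key that reports $k\notin F$. Candidate 2 treats everyone except the points listed in an observed key that reports $k\in F$. Their curves are
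$$r_1(n)=\sum_{k\notin F}x_k(1-\kappa_k)^n,\qquad r_2(n)=\sum_{k\in F}t_k(1-\kappa_k)^n.\tag{4}$$

Now fix any estimator, and denote its curve by $r$. Let $\pi_k(x,F,T)$ be the probability that the rule it fits from $2^k$ observations treats an independent, uniformly chosen entry of $T_k$. We call this entry the test point. Then
$$r(2^k)\ge x_k(1-\pi_k)\ \text{ if }k\notin F,\qquad r(2^k)\ge t_k\pi_k\ \text{ if }k\in F.\tag{5}$$

The total variation distance between $P_{x,F,T}$ and $P_{x',F',T}$ is at most $\sum_k|x_k-x_k'|+\sum_{k\in F\triangle F'}(p_k+\kappa_k)$. Hence, for fixed $k$ and $T$, $\pi_k$ is continuous in $(x,F)$ for the product topology.

#### B.2 Two lemmas

**Lemma 1.** *Fix $x\in X$. For $\Pr_T$-almost every $T$, every finite $F$ satisfies*
$$|\pi_k(x,F,T)-\pi_k(x,F\cup\{k\},T)|\le1/4\quad\text{for all large }k.$$

**Proof.** There are countably many finite sets, so it suffices to treat one $F$. Let $k\notin F$, $n=2^k$ and $F'\in\{F,F\cup\{k\}\}$. Condition on all lists other than $T_k$. We make three approximations.

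First, define $\pi_k'$ in the same way as $\pi_k(x,F',T)$, but with every occurrence of the $k$th key in the sample replaced by a fixed covariate value. Then $|\pi_k-\pi_k'|\le n\kappa_k=0.01$.

Second, changing one entry of $T_k$ changes $\pi_k'$ by at most $(n+1)/N_k$, because that entry matters only if its index is drawn for the sample or for the test point. By the Efron–Stein inequality, the variance of $\pi_k'$ over $T_k$ is at most $(n+1)^2/N_k\le4\cdot2^{-k}$. Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely, $\pi_k'$ is within $0.01$ of its mean over $T_k$ for all large $k$.

Third, at most $n+1$ indices are drawn from $T_k$, and the probability of a repetition is at most $n^2/N_k=2^{-k}$. When no index repeats, averaging over $T_k$ makes the corresponding points independent and uniform. So the mean of $\pi_k'$ is within $2^{-k}$ of the treatment probability in an idealized experiment, in which every draw from $T_k$ is replaced by a fresh uniform point.

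In the idealized experiment, subgroup $k$ merges with the uniform component, and the merged component has mass $w\ge1/2$. The two choices of $F'$ differ only in the mean of $Z$ on that component, which is $x_k/w$ or $-t_k/w$. The chi-squared divergence per observation is
$$\frac{(x_k+t_k)^2}{w\{1-(t_k/w)^2\}}\le3p_k^2=\frac{0.03}{n}.$$
The Kullback–Leibler divergence between the two sample distributions is therefore at most $0.03$. By Pinsker's inequality, their total variation distance is at most $0.13$.

Altogether, the difference in the lemma is eventually at most $0.13+2(0.02+2^{-k})$, which is below $1/4$ for large $k$. ∎

**Lemma 2.** *For every estimator there is an $F_\sigma$ set $X_0\subset X$ such that:*

*(i) if $x\in X_0$, then for some finite $F$ and some $T$, the curve at $P_{x,F,T}$ satisfies $r(2^k)\ge x_k/2$ for all large $k$;*

*(ii) if $x\notin X_0$, then for some $F$ and some $T$, it satisfies $r(2^k)\ge t_k/4$ for infinitely many $k$.*

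**Proof.** Let $X_0$ be the union, over finite $F$ and $N\in\mathbb N$, of the sets
$$X_{F,N}=\Big\{x:\ \Pr\nolimits_T\big(\pi_k(x,F,T)\le\tfrac12\text{ for all }k\ge N\big)\ge1/N\Big\}.$$
To see that $X_{F,N}$ is closed, let $x^i\in X_{F,N}$ converge to $x$. The set of $T$ that lie in the displayed event for infinitely many $x^i$ has probability at least $1/N$. By continuity of each $\pi_k$, every such $T$ lies in the event for $x$. Hence $X_0$ is $F_\sigma$, and (i) follows from (5).

Now let $x\notin X_0$. For almost every $T$, every finite $F$ has $\pi_k(x,F,T)>1/2$ for infinitely many $k$. Fix such a $T$ for which the conclusion of Lemma 1 also holds.

Start with $F_0=\emptyset$ and $K_0=0$. Given a finite $F_{i-1}$ and an integer $K_{i-1}$, choose $k_i>K_{i-1}$ such that $\pi_{k_i}(x,F_{i-1},T)>1/2$ and the bound in Lemma 1 holds at $k_i$. With $F_i=F_{i-1}\cup\{k_i\}$, we have
$$\pi_{k_i}(x,F_i,T)>1/4.$$
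By continuity, there is a $K_i\ge k_i$ such that this inequality persists when any set of integers above $K_i$ is added to $F_i$.

For $F=\bigcup_iF_i$ we then have $\pi_{k_i}(x,F,T)>1/4$ for every $i$. Now (5) gives (ii). ∎

#### B.3 Completing the proofs

**Proof of Theorem 2(b).** Suppose that the estimator inherits a guarantee $\mathcal G\subset o(n^{-1/2})$ from the library above. Identify $x\in X$ with the step curve $n\mapsto x_{\lfloor\log_2n\rfloor}$. We claim that
$$X\cap\mathcal G=X_0.\tag{6}$$

Let $x\in X_0$, and take $F$ and $T$ from Lemma 2(i). Since $F$ is finite, $r_2$ decays exponentially by (4). So $r_2\in\mathcal G$ by G1 and G3, and inheritance gives $r\in\mathcal G$. Since $x_k\le2\bar r_k$ for all large $k$, G2 gives $x\in\mathcal G$.

Conversely, let $x\in X\cap\mathcal G$. By (4) and G2 with $\theta=1/100$, we have $r_1\in\mathcal G$ for every $F$ and $T$. Inheritance gives $r(n)=o(n^{-1/2})$ for every $F$ and $T$. This excludes the conclusion of Lemma 2(ii), so $x\in X_0$. The claim follows.

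By G1, G2 and the inclusion $\mathcal G\subset o(n^{-1/2})$, a curve $s$ belongs to $\mathcal G$ if and only if
$$\bar s_k\le t_k\text{ for all large }k\qquad\text{and}\qquad(\min\{\bar s_k,t_k\})_{k\ge0}\in X\cap\mathcal G.$$
The first condition defines an $F_\sigma$ set. By (6), the second defines the preimage of an $F_\sigma$ set under a continuous map. Their intersection $\mathcal G$ is therefore $F_\sigma$. ∎

**Proof of Theorem 3.** Apply Lemma 2 to $x_k=2^{-\gamma k}/20$. By (4), $r_1(n)=O(n^{-\gamma})$ for every $F$. If $F$ is finite, then $r_1(n)\asymp n^{-\gamma}$ and $r_2$ decays exponentially. The two cases of the lemma give the two cases of the theorem, because $t_k/4=n^{-1/2}/80$ at $n=2^k$. ∎

### C Proof of Theorem 4

(a) Let $\omega(u)=\inf_{t>0}\{P(|\bar Q(V)|\le t)+u/t\}$. Every rule satisfies $P(d\ne d_0)\le\omega(R(d))$. The function $\omega$ is nondecreasing, and $\omega(u)/u$ is nonincreasing.

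Condition on the training sample, write $R_j=R(d_j)$, and let $i$ minimize $R_j$. Candidates with $R_j\le2R_i$ together contribute at most $2R_i$ to the expected regret.

If $R_j>2R_i$, then $\hat\Psi_i-\hat\Psi_j$ has mean at least $R_j/2$ and variance at most $2G^2\omega(R_j)/n_2$. By Chebyshev's inequality, candidate $j$ contributes at most $\min\{R_j,\,8G^2\omega(R_j)/(n_2R_j)\}$. Hence, for every $u>0$,
$$r_{\rm cv}(n)\le2r_*(n_1)+J\max\Big\{u,\ \frac{8G^2\omega(u)}{n_2u}\Big\}.$$

If $P$ is non-exceptional, then $\omega(u)\to0$ as $u\downarrow0$. Taking $u=\varepsilon n^{-1/2}$ for arbitrary $\varepsilon>0$ gives a remainder $o(n^{-1/2})$. Under margin exponent $\alpha$ we have $\omega(u)=O(u^{\alpha/(1+\alpha)})$. Taking $u=n^{-(1+\alpha)/(2+\alpha)}$ then gives a remainder $O(u)$.

(b) Choose $\lambda\in(0,2\gamma-1)$ and $\beta>\gamma$ with $\lambda/(\beta-\lambda)\ge\alpha$. This is possible because, as $\lambda\uparrow2\gamma-1$ and $\beta\downarrow\gamma$, the ratio tends to $(2\gamma-1)/(1-\gamma)\in(\alpha,\infty]$. Note that $\lambda<1$.

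We modify Section B.1, using only the indices $k\ge k_0$ for a sufficiently large $k_0$. Each $T_k$ is now a single fixed point, different for different $k$, and
$$p_k=2^{-\lambda k},\qquad t_k=2^{-(1+\lambda)k/2}/20,\qquad X=\prod_{k\ge k_0}[2^{-\beta k},t_k].$$
The uniform component is replaced by one further point. This point and the keys have blip $1/2$, and both candidates treat them. Equations (4) and (5) remain valid.

The blip in subgroup $k$ has absolute value at least $2^{-(\beta-\lambda)k}$. Summing a geometric series gives $P(|\bar Q(V)|\le t)=O(t^{\lambda/(\beta-\lambda)})$. All of these distributions therefore have margin exponent $\alpha$.

Lemma 1 now needs only its first approximation. After the $k$th key is replaced, the chi-squared divergence per observation is
$$\frac{(x_k+t_k)^2}{p_k\{1-(t_k/p_k)^2\}}\le0.03\cdot2^{-k},$$
so the two treatment probabilities differ by at most $0.15$. Lemma 2 then holds with $T$ nonrandom.

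If some estimator inherited $\mathcal G=o(n^{-\gamma})$ over these distributions, the proof of (6) would show that $X\cap\mathcal G$ is $F_\sigma$. But for $k_0$ large, the sequence $x_k=2^{-\gamma k}/(1+|B\cap[1,k]|)$ lies in $X$ for every $B\subset\mathbb N$. It depends continuously on $B$, and it belongs to $\mathcal G$ exactly when $B$ is infinite. The family of infinite sets would then be $F_\sigma$, which is a contradiction. ∎
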